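\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\def\diag{\mathrm{diag}}
\def\tp{\mathrm{T}}
\def\sgn{\mathrm{sign}}

\begin{document}

\title{A Four-Mode Threshold for Slow Convergence of Opinion Dynamics in Undirected Switching Signed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast opinions converge when a signed network of $n$ agents switches among finitely many graphs, called modes. The switching has a dwell time, the union of the modes is strongly connected, and every mode recurs in each time window of a fixed length. The decay exponent per window is compared with $\lambda$, the least fraction of energy that an average mode removes in one dwell time. The exponent is at least a constant times $\lambda/n$ for weight-balanced modes, and at least a constant times $\lambda$ for up to three undirected modes. The main result is that four undirected modes already permit almost the whole loss of a factor $n$. For infinitely many $n$, four structurally balanced but simultaneously unbalanced undirected modes with $\lambda\geq1/5$ are constructed, together with a periodic switching law whose exponent per period is $n^{-1+o(1)}$. The same exponent occurs for consensus under four cooperative undirected modes with $\lambda\geq n^{-o(1)}$. Both examples use long periods and weights of widely different sizes.
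\end{abstract}

\section{Introduction}\label{sec1}

Signed graphs describe societies in which some agents trust each other and others do not. In the Laplacian model of Altafini \cite{a:13}, the opinions on a fixed strongly connected network polarize if the network is structurally balanced, and tend to zero otherwise. Meng, Meng and Hong \cite{mmh:17} established this dichotomy for networks that switch among finitely many signed digraphs, or {\it modes}, each of which recurs in every time window of a fixed length. The outcome depends only on whether the modes are simultaneously structurally balanced, and it is approached exponentially fast. Their theorem gives no value for the rate. It is natural to ask whether the modes also guarantee a definite amount of progress in each window, whatever the order in which they occur.

In the literature, time-varying signed networks have been treated by lifting \cite{h:14} and under cut-balance or uniform connectivity \cite{pmc:16}, and their exponential convergence is studied in \cite{lcbb:17}. For doubly stochastic averaging, Nedi\'c {\it et al.} \cite{noot:09} proved a tight bound of order $n^{2}$ on the number of windows needed. Their extremal network is a cycle, which is slow even without switching, so that bound does not isolate the effect of the order. The worst rate for general positive semidefinite flows with bounded persistent excitation is studied in \cite{cmp:21}. The closest results concern products of orthogonal projections. Halperin \cite{h:62} bounded the displacement of a vector by its loss of energy, and such bounds were developed for arbitrary orders in \cite{kkm:11}. Paszkiewicz \cite{p:12}, and then Kopeck\'a and M\"uller \cite{km:14}, showed that a few projections can turn a vector through a right angle with arbitrarily little loss. Komisarski \cite{k:17} studied the phenomenon for conditional expectations on a nonatomic space and explained its thermodynamic meaning. These constructions are free to use arbitrarily small angles or masses. To our knowledge, they do not determine what a bounded number of Laplacians on $n$ equally weighted agents can do.

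In this paper, we determine this up to a factor $n^{o(1)}$ for undirected modes. Let $\gamma$ be the exponential convergence rate, $T$ the window length and $\tau$ the dwell time. Let $\lambda$ be the least fraction of energy that an average mode removes in time $\tau$. For weight-balanced modes we prove $\gamma(T+2\tau)\geq\lambda/(18n)$, and for at most three undirected modes we prove $\gamma(T+2\tau)\geq\lambda/10$. Our main result is that, for infinitely many $n$, four undirected modes with suitable weights admit a periodic switching law with
\[
\gamma T\leq\lambda n^{-1+o(1)}.
\]
This happens on both sides of the dichotomy. Hence, for undirected modes with unrestricted weights, the theorem of \cite{mmh:17} can be given a rate of order $\lambda$ per window exactly when there are at most three modes. We borrow from \cite{p:12,km:14} the idea of selecting one of many projections through widely separated scales, and from countercurrent heat exchange the idea of moving values in many small steps. The new ingredient is a recursive exchange network on which this selection costs little in both agents and energy.

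The rest of the paper has four parts. Section \ref{sec2} fixes the model, and Section \ref{sec3} proves the guaranteed rates. The four-mode examples are built in Section \ref{sec4}, and Section \ref{sec5} concludes. One combinatorial lemma is proved in the Appendix.

{\it Notations:} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_{1}$ for the $\ell^{1}$ norm, $e_{i}$ for a coordinate vector and $1_{n}$ for the all-ones vector. The {\it energy} of $x$ is $\|x\|^{2}$, and $a_{+}=\max\{a,0\}$. All constants implied by $O(\cdot)$ are absolute.

\section{Preliminaries of Switching Signed Digraphs}\label{sec2}

\subsection{Modes and Switching Laws}

A signed digraph on $n$ agents is given by a real matrix $\mathcal{A}=[a_{ij}]$ with zero diagonal. Its Laplacian $L$ has entries $l_{ii}=\sum_{j}|a_{ij}|$ and $l_{ij}=-a_{ij}$ for $i\neq j$. It is {\it conventional} if $\mathcal{A}\geq0$, {\it undirected} if $\mathcal{A}=\mathcal{A}^{\tp}$, and {\it weight-balanced} if $\sum_{j}|a_{ij}|=\sum_{j}|a_{ji}|$ for all $i$. All digraphs in this paper are weight-balanced, so that
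\begin{equation}\label{eq:form}
2x^{\tp}Lx=\sum_{i,j}|a_{ij}|\left[x_{i}-\sgn(a_{ij})x_{j}\right]^{2}\geq0.
\end{equation}
The digraph is {\it structurally balanced} if $D\mathcal{A}D\geq0$ for some diagonal matrix $D$ with diagonal entries $\pm1$.

We consider $M$ modes with Laplacians $L_{1},\ldots,L_{M}$ and the system
\begin{equation}\label{eq:sys}
\dot{x}(t)=-L(t)x(t),\qquad L(t)\in\{L_{1},\ldots,L_{M}\},\quad t\geq0,
\end{equation}
with state transition matrix $\Phi(t,0)$. As in \cite{mmh:17}, the modes are {\it simultaneously structurally balanced (s.s.b.)} if one matrix $D$ serves for all of them, and {\it simultaneously structurally unbalanced (s.s.ub.)} otherwise. A pair of agents may have different signs in different modes. We keep the hypotheses of \cite{mmh:17}.

\begin{assum}\label{as}
Every interval of constancy of $L(t)$ has length at least $\tau>0$. Every mode occurs in every interval $[t,t+T]$. The union of the modes is strongly connected.
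\end{assum}

\subsection{Convergence Rate}

Let $\mathcal{X}=\mathbb{R}^{n}$ in the s.s.ub. case and $\mathcal{X}=(D1_{n})^{\perp}$ in the s.s.b. case. By weight balance, every $L_{p}$ leaves $\mathcal{X}$ invariant. The rate of convergence to zero, or to bipartite consensus, is
\[
\gamma=-\limsup_{t\to\infty}\frac{1}{t}\ln\left\|\Phi(t,0)|_{\mathcal{X}}\right\|.
\]
Under Assumption \ref{as}, \cite[Theorem 7]{mmh:17} gives $\gamma>0$. Asymptotically, $1/(\gamma T)$ is the number of windows needed to reduce the error by a factor $e$.

To measure the strength of the modes, define
\[
q_{p}(x)=\|x\|^{2}-\left\|e^{-\tau L_{p}}x\right\|^{2},\qquad
\lambda=\min_{x\in\mathcal{X},\,\|x\|=1}\frac{1}{M}\sum_{p=1}^{M}q_{p}(x).
\]
By (\ref{eq:form}), $q_{p}$ is a quadratic form with $0\leq q_{p}(x)\leq\|x\|^{2}$. Consequently,
\begin{equation}\label{eq:semi}
\sqrt{q_{p}(x)}\leq\sqrt{q_{p}(y)}+\|x-y\|.
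\end{equation}
If all $q_{p}(x)$ vanish, then $x_{i}=\sgn(a_{ij})x_{j}$ on every edge of every mode. For $x\in\mathcal{X}$ and a strongly connected union, this forces $x=0$. Thus $0<\lambda\leq1$. In the s.s.ub. case, $\lambda$ measures how strongly unbalanced the modes are when taken together.

\section{Displacement and Energy Loss: Guaranteed Rates}\label{sec3}

A solution can escape damping only by coming close to the kernel of each mode at the time when that mode occurs. We therefore bound the distance that a solution can travel for a given loss of energy.

\begin{lem}\label{lem:disp}
For weight-balanced modes, every solution of (\ref{eq:sys}) satisfies
\[
\|x(t)-x(s)\|^{2}\leq4n\left(\|x(s)\|^{2}-\|x(t)\|^{2}\right),\qquad\forall t\geq s.
\]
\end{lem}

\begin{IEEEproof}
Let $N=2n$ and $z=(x,-x)$. By the lifting of \cite{h:14} and \cite[Theorem 3]{mmh:17}, $\dot{z}_{i}=\sum_{j}w_{ij}(z_{j}-z_{i})$. Here the matrix $[w_{ij}]$ has diagonal blocks $[(a_{ij})_{+}]$ and off-diagonal blocks $[(-a_{ij})_{+}]$, so it is nonnegative and weight-balanced.

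At a fixed time, order the coordinates as $z_{\pi(1)}\geq\cdots\geq z_{\pi(N)}$. For $k<N$, put $S=\{\pi(1),\ldots,\pi(k)\}$, $g_{k}=z_{\pi(k)}-z_{\pi(k+1)}$ and $F_{k}=-\sum_{i\in S}\dot{z}_{i}$. Weight balance gives
\[
F_{k}=\sum_{i\in S,\,j\notin S}w_{ij}\left(z_{\pi(k)}-z_{j}\right)+\sum_{i\notin S,\,j\in S}w_{ij}\left(z_{j}-z_{\pi(k)}\right)\geq0,
\]
and
\begin{equation}\label{eq:flux}
\dot{z}=\sum_{k}F_{k}\left(e_{\pi(k+1)}-e_{\pi(k)}\right),\qquad-\frac{d}{dt}\|z\|^{2}=2\sum_{k}F_{k}g_{k}.
\end{equation}

For $\varepsilon>0$, let $P(z)$ be the minimizer $y$ of $\frac{1}{2}\|y-z\|^{2}+\frac{\varepsilon}{2}\sum_{i<j}|y_{i}-y_{j}|$. This is the convex clustering map \cite{hjbv:11}. It is continuous, commutes with permutations, and is characterized by
\begin{equation}\label{eq:opt}
z_{i}-y_{i}=\frac{\varepsilon}{2}\sum_{j\neq i}\sigma_{ij},\qquad\sigma_{ij}=-\sigma_{ji}\in[-1,1],\qquad\sigma_{ij}=1~\hbox{if}~y_{i}>y_{j}.
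\end{equation}
We need three properties of $P$.

First, $|P(z)_{i}-z_{i}|\leq N\varepsilon/2$ by (\ref{eq:opt}).

Second, $P$ is nonexpansive in $\|\cdot\|_{1}$. Indeed, the vectors $z$ for which $y$ has a prescribed ordering, including ties, form a convex set. Summing (\ref{eq:opt}) over each class of tied coordinates shows that, on this set, $P$ is a block averaging matrix plus a constant. There are finitely many such sets and $P$ is continuous, which proves the claim.

Third, $P$ is constant along the direction $e_{i}-e_{j}$ as long as $|z_{i}-z_{j}|\leq\varepsilon$. To see this, note that $y_{i}>y_{j}$ implies $\sigma_{ik}\geq\sigma_{jk}$ for all other $k$, and hence $z_{i}-z_{j}>\varepsilon$. So $y_{i}=y_{j}$ on the whole segment in question. Its endpoints differ by the transposition of $i$ and $j$, and therefore have the same image. By (\ref{eq:opt}), the preimage of a point is convex.

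Now apply the transfers in (\ref{eq:flux}) one at a time over a short time interval. Those with $g_{k}<\varepsilon$ do not change $P$, so
\[
\left\|\frac{d}{dt}P(z)\right\|_{1}\leq2\sum_{k:\,g_{k}\geq\varepsilon}F_{k}
\]
almost everywhere. With the first property, this yields
\[
\sum_{i}\big(|z_{i}(t)-z_{i}(s)|-N\varepsilon\big)_{+}\leq2\int_{s}^{t}\sum_{k:\,g_{k}\geq\varepsilon}F_{k}\,d\theta.
\]
Integrating over $\varepsilon\in(0,\infty)$ and using (\ref{eq:flux}), we obtain $\|z(t)-z(s)\|^{2}/(2N)\leq\|z(s)\|^{2}-\|z(t)\|^{2}$. The lemma follows.
\end{IEEEproof}

This gives a rate per window that does not depend on the window length.

\begin{thm}\label{thm:gen}
Let Assumption \ref{as} hold for any number of weight-balanced modes. Then $\gamma(T+2\tau)\geq\lambda/(18n)$.
\end{thm}

\begin{IEEEproof}
Take a solution in $\mathcal{X}$, and let $\delta$ be its loss of energy over $[t,t+T+2\tau]$. Each mode $p$ occurs in $[t+\tau,t+\tau+T]$. It is thus active throughout some interval $[s_{p},s_{p}+\tau)$ inside the larger window, and $q_{p}(x(s_{p}))\leq\delta$. By (\ref{eq:semi}) and Lemma \ref{lem:disp},
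\[
q_{p}(x(t))\leq\left(1+2\sqrt{n}\right)^{2}\delta\leq9n\delta.
\]
Averaging over $p$ gives $\delta\geq\lambda\|x(t)\|^{2}/(9n)$. The norm is therefore multiplied by at most $e^{-\lambda/(18n)}$ in each such window.
\end{IEEEproof}

For a few undirected modes, the dependence on $n$ disappears.

\begin{thm}\label{thm:three}
Let Assumption \ref{as} hold for $M\leq3$ undirected modes. Then $\gamma(T+2\tau)\geq\lambda/10$.
\end{thm}

\begin{IEEEproof}
The case $M=1$ is immediate. Since $(1-r)^{2}\leq1-r^{2}$ on $[0,1]$, an undirected mode satisfies
\begin{equation}\label{eq:one}
\left\|e^{-\theta L_{p}}x-x\right\|^{2}\leq\|x\|^{2}-\left\|e^{-\theta L_{p}}x\right\|^{2},\qquad\forall\theta\geq0.
\end{equation}
Let $M=3$, and define $\delta$ as in the previous proof. Among the maximal intervals of constancy that meet $[t+\tau,t+\tau+T]$, some three consecutive ones carry different modes, since otherwise only two modes would alternate. Let $[s,s')$ be the middle one. The three modes then run for time $\tau$ from the states $x(s-\tau)$, $x(s)$ and $x(s')$, respectively. By (\ref{eq:one}), these states lie within $\sqrt{\delta}$ of $x(s)$. Hence (\ref{eq:semi}) gives $q_{p}(x(s))\leq4\delta$ for every $p$. For $M=2$, the same holds with $s$ a switching time in $(t+\tau,t+\tau+T]$. In both cases $\lambda(\|x(t)\|^{2}-\delta)\leq4\delta$, so $\delta\geq\lambda\|x(t)\|^{2}/5$.
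\end{IEEEproof}

\begin{rem}\label{rem:cyc}
Suppose that $M$ undirected modes are run cyclically, once each in a period $T$, with energy losses $\delta_{1},\ldots,\delta_{M}$. As in \cite{h:62}, (\ref{eq:semi}) and (\ref{eq:one}) give $q_{p}(x(0))\leq(\sum_{i\leq p}\sqrt{\delta_{i}})^{2}\leq M\sum_{i}\delta_{i}$. Hence $\gamma T\geq\lambda/(2M)$. A slow law for four modes must therefore revisit some modes many times in each period.
\end{rem}

A directed mode can rotate a state on its own. As a result, Theorem \ref{thm:three} fails for digraphs, and Theorem \ref{thm:gen} has the right order for them.

\begin{thm}\label{thm:dir}
For every $\tau>0$ and even $n\geq6$, there are three weight-balanced s.s.ub. modes with $\lambda\geq1/4$ and a law of period $T$ satisfying Assumption \ref{as} such that $\gamma T\leq2\pi\tan(2\pi/n)$.
\end{thm}

\begin{IEEEproof}
Mode $1$ is a directed cycle on $n/2$ agents with weights $1/\tau$. Modes $2$ and $3$ join each of these agents to its own twin by an undirected edge, of weight $1/\tau$ and $-1/\tau$, respectively. The modes are s.s.ub., and
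\begin{equation}\label{eq:twin}
q_{2}(x)+q_{3}(x)=(1-e^{-4})\|x\|^{2},
\end{equation}
so $\lambda\geq1/4$. Let $u_{i}=\cos(4\pi i/n)$ on the cycle. In time $\pi\tau/\sin(4\pi/n)$, mode $1$ sends $u$ to $-\rho u$, where $\rho=e^{-\pi\tan(2\pi/n)}$. Run the modes in the order $1,3,1,2$, with this duration for mode $1$ and duration $\tau$ for the others. On the plane spanned by $(u,0)$ and $(0,u)$, mode $2$ acts as a stochastic matrix $E$, and mode $3$ acts as $JEJ$ with $J=\diag\{-1,1\}$. One period thus acts as $(E\,\diag\{\rho,1\})^{2}$, whose spectral radius is at least $\rho^{2}$.
\end{IEEEproof}

\section{Slow Convergence under Four Undirected Modes}\label{sec4}

In this section, two undirected modes take over the role of the directed cycle. We first reduce their design to a combinatorial problem, and then solve that problem recursively.

Consider a finite set of {\it cells}, each holding a real value. A {\it list} is a sequence of $N$ pairs of distinct cells, called {\it links}, in which repetitions are allowed. Its {\it degree} is the largest number of links containing one cell. A cursor occupies one of the places $0,1,\ldots,N$. When it moves between $\kappa-1$ and $\kappa$, in either direction, it {\it crosses} link $\kappa$. A crossing costs the squared difference of the values in the two cells of the link. We may then swap these two values or leave them in place. A {\it tour} is a finite sequence of crossings that starts and ends at place $0$, and its cost is the sum of their costs.

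\begin{lem}\label{lem:sim}
Let a list on $c$ cells have degree less than an integer $\mu\geq2$, and let a tour of cost $C>0$ turn the value vector $u$ into $u'$. Then there are two conventional undirected modes on $\mu c$ agents, with $\mu$ agents assigned to each cell, and a finite product $V$ of factors $e^{-\theta L_{1}}$ and $e^{-\theta L_{2}}$ with durations $\theta\geq\tau$, in which both modes occur, such that
\begin{equation}\label{eq:sim}
(\hat{u}')^{\tp}V\hat{u}\geq\|\hat{u}\|^{2}-3\mu^{2}C.
\end{equation}
Here $\hat{u}$ and $\hat{u}'$ give each agent the value of its cell in $u$ and $u'$. If the links connect the cells, then the union of the two modes is connected.
\end{lem}

\begin{IEEEproof}
We first show that weak averaging follows the tour. Let $b_{r}=e_{p}-e_{q}$ if the $r$th crossing is of the link $\{p,q\}$, and let $u_{r}$ be the value vector after that crossing. Define
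\begin{equation}\label{eq:weak}
\xi_{0}=u_{0}=u,\qquad\xi_{r}=\left(I-\mu^{-1}b_{r}b_{r}^{\tp}\right)\xi_{r-1}.
\end{equation}
Put $g_{r}=b_{r}^{\tp}u_{r-1}$ and $\beta_{r}=b_{r}^{\tp}\xi_{r-1}$, so that $\sum_{r}g_{r}^{2}=C$. The increment $u_{r}^{\tp}\xi_{r}-u_{r-1}^{\tp}\xi_{r-1}$ equals $-\mu^{-1}g_{r}\beta_{r}$ without a swap, and $-(1-\mu^{-1})g_{r}\beta_{r}$ with a swap. Also,
\[
\|\xi_{r-1}\|^{2}-\|\xi_{r}\|^{2}=2\mu^{-1}(1-\mu^{-1})\beta_{r}^{2}\geq\mu^{-1}\beta_{r}^{2}.
\]
Let $\xi$ be the last vector in (\ref{eq:weak}), and let $\delta=\|u\|^{2}-\|\xi\|^{2}$. Since $\|u'\|=\|u\|$, the Cauchy--Schwarz inequality gives
\[
\|u\|^{2}-\sqrt{\mu C\delta}\leq(u')^{\tp}\xi\leq\frac{\|u\|^{2}+\|\xi\|^{2}}{2}=\|u\|^{2}-\frac{\delta}{2}.
\]
It follows that $\delta\leq4\mu C$, and hence
\begin{equation}\label{eq:track}
(u')^{\tp}\xi\geq\|u\|^{2}-2\mu C.
\end{equation}

We next realize (\ref{eq:weak}) with two modes. Give each cell one {\it center} agent. For link $k=\{p,q\}$, add two {\it messengers} of index $k$. One has home $p$ and destination $q$, and the other has home $q$ and destination $p$. Add further agents of index $N+1$, with a home but no destination, until each cell is the home of exactly $\mu-1$ agents besides its center. Every agent is assigned to its home cell.

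For a place $\kappa$, group the agents as follows. Those of index greater than $\kappa$ join the center of their home, and those of index at most $\kappa$ join the center of their destination. Each group has $\mu$ agents. Let $\Pi_{\kappa}$ be the orthogonal projection that averages within these groups. The groupings for $\kappa-1$ and $\kappa$ differ by exchanging the two messengers of link $\kappa$. So if a vector is constant on the groups of either place, the projection of the other place changes the group values exactly as in (\ref{eq:weak}). The product $V_{0}$ of the projections along the tour thus satisfies $V_{0}\hat{u}=\hat{\xi}$. By (\ref{eq:track}),
\[
(\hat{u}')^{\tp}V_{0}\hat{u}\geq\|\hat{u}\|^{2}-2\mu^{2}C.
\]

For $R>1$, let mode $1$ join each agent of index $k$ to its home center with weight $R^{k-N-1}/\tau$. Let mode $2$ join each messenger of index $k$ to its destination center with weight $R^{-k}/\tau$. For place $\kappa$, use the durations
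\[
\theta_{1}=\tau R^{N-\kappa+1/2}\geq\tau,\qquad\theta_{2}=\tau R^{\kappa+1/2}\geq\tau.
\]
The products of weight and duration are $R^{k-\kappa-1/2}$ and $R^{\kappa-k+1/2}$, respectively. As $R\to\infty$, $e^{-\theta_{1}L_{1}}$ therefore tends to the projection $Q_{1}$ that averages over the stars formed by the edges of mode $1$ with $k>\kappa$. Likewise, $e^{-\theta_{2}L_{2}}$ tends to the projection $Q_{2}$ for the edges of mode $2$ with $k\leq\kappa$. The remaining edges can be ignored because $\|e^{-A-A'}-e^{-A}\|\leq\|A'\|$ for positive semidefinite $A$ and $A'$. As $h\to\infty$, $(Q_{1}Q_{2})^{h}$ tends to the projection onto the intersection of the two ranges, which is $\Pi_{\kappa}$. There are finitely many places, so we may choose first $h$ and then $R$ large enough for all of them. This approximates $V_{0}$ closely enough to give (\ref{eq:sim}). Finally, each messenger joins the two centers of its link in the union, which proves the last assertion.
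\end{IEEEproof}

The other two modes will be run only at moments when they do almost no harm.

\begin{lem}\label{lem:close}
Let four undirected modes have a connected union. Let $G$ be a finite product of factors $e^{-\theta L_{1}}$ and $e^{-\theta L_{2}}$ with durations $\theta\geq\tau$, in which both modes occur. Suppose that nonzero vectors $y,y'\in\mathcal{X}$ of equal norm satisfy
\[
L_{3}y=0,\qquad L_{4}y'=0,\qquad(y')^{\tp}Gy\geq(1-\eta)\|y\|^{2}
\]
with $0\leq\eta\leq1/2$. Then some law of period $T$ satisfies Assumption \ref{as} and $\gamma T\leq4\eta$.
\end{lem}

\begin{IEEEproof}
Let $A=e^{-\tau L_{4}}Ge^{-\tau L_{3}}$. Then $(y')^{\tp}Ay=(y')^{\tp}Gy$, so $\|Ay\|\geq(1-\eta)\|y\|$. In one period, run the factors of $A$ and then the same factors in reverse order. All factors are symmetric, so $\Phi(T,0)=A^{\tp}A$. This matrix has an eigenvalue of at least $(1-\eta)^{2}$ on $\mathcal{X}$. Hence $\gamma T\leq-2\ln(1-\eta)\leq4\eta$.
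\end{IEEEproof}

We now need a list on $s^{1+o(1)}$ cells, of degree $s^{o(1)}$, that reverses $2s$ equally spaced values at cost $s^{2+o(1)}$. The difficulty is that the cursor pays for every link it passes, including links whose cells hold very different values.

We use the reflected numbering of Gray codes. For integers $a$ and $0\leq i<r$, define
\[
\langle a,i\rangle_{r}=\begin{cases}ar+i,&a~\hbox{even},\\ ar+r-1-i,&a~\hbox{odd}.\end{cases}
\]
Checking the parities of $a$ and $b$ shows that
\begin{equation}\label{eq:assoc}
\big\langle a,\langle b,i\rangle_{r}\big\rangle_{r'r}=\big\langle\langle a,b\rangle_{r'},i\big\rangle_{r},\qquad0\leq b<r',\quad0\leq i<r.
\end{equation}
A {\it block of height $r$} is a finite set $B$ of cells with a surjection $\ell:B\to\{0,\ldots,r-1\}$. Its {\it width} is the largest size of a fiber of $\ell$. The block is {\it in position $a$} if every cell $p\in B$ holds the value $\langle a,\ell(p)\rangle_{r}$. To {\it interchange} two copies of a block in positions $a$ and $a'$ means to bring them to positions $a'$ and $a$.

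The next lemma interchanges two blocks on a sparse graph, with no cursor involved.

\begin{lem}\label{lem:base}
There is an absolute integer $K\geq4$ with the following property. For every $d\geq1$ and $m=2^{d}$, there are a block $B$ of height $m$ and width at most $Kd$, and a connected graph $H$ on two copies of $B$, such that:
\begin{enumerate}
\item $H$ has maximum degree at most $Kd$, and exactly two of its edges join the two copies;
\item whenever the copies are in consecutive positions, in either order, they can be interchanged by at most $Kd^{3}m^{2}$ swaps, each along an edge of $H$ whose ends hold consecutive integers.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The graph $H$ has at most $K^{2}d^{2}m$ edges. From now on, $d$ is so large that this number is at most $m^{2}$. We substitute the construction into itself.

\begin{lem}\label{lem:rec}
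For each $j\geq0$, there are a block $B_{j}$ of height $m^{j}$ and width at most $(Kd)^{j}$, and a list of degree at most $(Kd)^{j}$ whose links connect all cells of two copies of $B_{j}$, with the following property. Whenever the copies are in consecutive positions, some tour interchanges them at cost at most
\[
\Gamma_{j}=34m^{4}(Kd^{3})^{j}m^{2j}.
\]
In such positions, crossing the whole list once without swaps also costs at most $\Gamma_{j}$.
\end{lem}

\begin{IEEEproof}
Let $B_{0}$ be a single cell, and let list $0$ be a single link between its two copies. Define
\[
B_{j+1}=B\times B_{j},\qquad\ell_{j+1}(p,q)=\langle\ell(p),\ell_{j}(q)\rangle_{m^{j}}.
\]
Two copies of $B_{j+1}$ consist of one copy of $B_{j}$, called a subblock, for each vertex of $H$. For each edge of $H$, place a copy of list $j$ on the two corresponding subblocks. Concatenate these sublists in any order to obtain list $j+1$. The claims on height, width, degree and connectivity follow by induction. So does the fact that exactly $2^{j}$ links of list $j$ join the two copies of $B_{j}$. We call these links {\it external} and the others {\it internal}.

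If both copies of $B_{j}$ are in some position, the total cost $I_{j}$ of the internal links does not depend on those positions. We claim that
\begin{equation}\label{eq:int}
I_{j}\leq2^{j+2}m^{2j+2}.
\end{equation}
This holds for $j=0$, since $I_{0}=0$. Assume it for $j$, and suppose that the positions of all subblocks lie among $2m$ consecutive integers. Any two values then differ by less than $2m^{j+1}$. There are at most $m^{2}$ sublists, so crossing all of list $j+1$ without swaps costs at most
\begin{equation}\label{eq:pass}
m^{2}\left[I_{j}+2^{j}\left(2m^{j+1}\right)^{2}\right]\leq2^{j+3}m^{2j+4}.
\end{equation}
By (\ref{eq:assoc}), if a copy of $B_{j+1}$ is in position $a$, its subblock $p$ is in position $\langle a,\ell(p)\rangle_{m}$. Thus (\ref{eq:pass}) applies when the two copies are in consecutive positions, and it proves (\ref{eq:int}) for $j+1$. The last assertion of the lemma follows, because $I_{j}+2^{j}(2m^{j})^{2}\leq\Gamma_{j}$.

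It remains to construct the tours. Let $C_{j}$ be the cost needed to interchange two copies of $B_{j}$ in any consecutive positions. Clearly $C_{0}\leq2$. For list $j+1$, regard the positions of the subblocks as values on the vertices of $H$, and carry out the swaps of Lemma \ref{lem:base}. For each swap, move the cursor from place $0$ to the start of the relevant sublist, interchange its two subblocks by the tour for list $j$, and return to place $0$. While the cursor travels to and from the sublist, the positions lie among the same $2m$ integers, so (\ref{eq:pass}) applies. With $\sigma=Kd^{3}\geq4$, we obtain
\[
C_{j+1}\leq\sigma m^{2}\left(C_{j}+2^{j+4}m^{2j+4}\right).
\]
Hence $c_{j}=C_{j}/(\sigma^{j}m^{2j})$ satisfies $c_{j+1}\leq c_{j}+16m^{4}2^{-j}$. This gives $c_{j}\leq2+32m^{4}\leq34m^{4}$.
\end{IEEEproof}

\begin{rem}
The first property in Lemma \ref{lem:base} is what keeps (\ref{eq:pass}) small. A sublist has at least $m^{j}$ links, but only $2^{j}$ of them are affected by the distance between its two subblocks. The cost of moving the cursor then contributes one factor $m^{4}$ to $\Gamma_{j}$, and this factor is not compounded by the recursion.
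\end{rem}

We can now prove the main result, first on the unbalanced side of the dichotomy. In both remaining proofs we set
\begin{equation}\label{eq:par}
s=m^{d}=2^{d^{2}},\qquad\mu=(Kd)^{d}+1=d^{O(d)}.
\end{equation}
Since $m^{4}=16^{d}$, we have $\Gamma_{j}\leq d^{O(d)}m^{2j}$ for $j\leq d$. We also write $\omega(n)=\sqrt{\ln n}\,\ln\ln n$, so that $e^{O(\omega(n))}=n^{o(1)}$. For $n\geq s$, we have $d^{O(d)}\leq e^{O(\omega(n))}$.

\begin{thm}\label{thm:four}
For every $\tau>0$ and infinitely many $n$, there are four undirected modes on $n$ agents and a law of period $T$ satisfying Assumption \ref{as} such that each mode is structurally balanced, the modes are s.s.ub., and
\[
\lambda\geq\frac{1}{5},\qquad\gamma T\leq\frac{e^{O(\omega(n))}}{n}.
\]
\end{thm}

\begin{IEEEproof}
Put two copies of $B_{d}$ in positions $-1$ and $0$, and add $1/2$ to all values. This shift does not affect any cost. Since $\langle-1,i\rangle_{s}=-1-i$, the tour of Lemma \ref{lem:rec} turns the resulting vector $u$ into $-u$, at cost $C\leq d^{O(d)}s^{2}$. Every value $\pm(i+1/2)$ with $0\leq i<s$ occurs in $u$, so $\|u\|^{2}\geq s^{3}/2$.

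Let modes $1$ and $2$ and the product $V$ be given by Lemma \ref{lem:sim}. Give every agent a twin that is isolated in these two modes. The total number of agents is $n=4\mu|B_{d}|$, and $s\leq n\leq d^{O(d)}s$. Mode $3$ joins each agent to its twin with weight $1/\tau$, and mode $4$ joins the same pairs with weight $-1/\tau$. Modes $1$, $2$ and $3$ are conventional and mode $4$ is a matching, so each mode is structurally balanced. The union is connected. Modes $3$ and $4$ admit no common matrix $D$, so the modes are s.s.ub. As in (\ref{eq:twin}), $\lambda\geq(1-e^{-4})/4>1/5$.

Let $G=\diag\{V,I\}$, $y=(\hat{u},\hat{u})$ and $y'=(-\hat{u},\hat{u})$. Then $L_{3}y=L_{4}y'=0$ and $\|y\|^{2}=\|y'\|^{2}\geq\mu s^{3}$. By (\ref{eq:sim}), $(y')^{\tp}Gy\geq\|y\|^{2}-3\mu^{2}C$. For large $d$, Lemma \ref{lem:close} thus applies with $\eta=3\mu C/s^{3}\leq d^{O(d)}/n$.
\end{IEEEproof}

The same loss occurs on the balanced side, even with no antagonism at all.

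\begin{thm}\label{thm:conv}
For every $\tau>0$ and infinitely many $n$, there are four conventional undirected modes on $n$ agents and a law of period $T$ satisfying Assumption \ref{as} such that
\[
\lambda\geq e^{-O(\omega(n))},\qquad\gamma T\leq\frac{e^{O(\omega(n))}}{n}.
\]
\end{thm}

\begin{IEEEproof}
For each $0\leq j<d$ and $0\leq a\leq m^{d-j}-2$, take a separate pair of copies of $B_{j}$ in positions $a$ and $a+1$, together with its list. Concatenate all these lists. Move the cursor from left to right, performing the tour of each list on reaching it, and then return to place $0$. This tour interchanges every pair, at cost
\[
C\leq3\sum_{j<d}m^{d-j}\Gamma_{j}\leq d^{O(d)}s^{2}.
\]
Let $u$ and $u'$ be the initial and final values. They lie in $\{0,\ldots,s-1\}$. Apply Lemma \ref{lem:sim}, and call the resulting agents {\it working agents}. Each value occurs at most $Q=2d\mu(Kd)^{d}=d^{O(d)}$ times in $\hat{u}$, and equally often in $\hat{u}'$.

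Add $s$ {\it anchors}, labelled $0,\ldots,s-1$ and isolated in modes $1$ and $2$. Then $s\leq n\leq(Q+1)s$. Mode $3$ joins each working agent $i$ to the anchor $\hat{u}_{i}$, and mode $4$ joins it to the anchor $\hat{u}'_{i}$. All these edges have weight $1/\tau$.

To estimate $\lambda$, identify the anchors with the grid $\{0,\ldots,m-1\}^{d}$ through
\[
(b_{d-1},\ldots,b_{0})\mapsto\big\langle b_{d-1},\langle b_{d-2},\ldots,\langle b_{1},b_{0}\rangle_{m}\ldots\rangle_{m^{d-2}}\big\rangle_{m^{d-1}}.
\]
By (\ref{eq:assoc}), a grid edge in coordinate $j$ has the form $\{\langle a,k\rangle_{m^{j}},\langle a+1,k\rangle_{m^{j}}\}$. It therefore equals $\{\hat{u}_{i},\hat{u}'_{i}\}$ for some working agent $i$. In particular, the union of the modes is connected and $\mathcal{X}=1_{n}^{\perp}$.

Let $x\in\mathcal{X}$, let $f$ be its restriction to the anchors, and let $\bar{f}$ be the mean of $f$. Put
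\[
E=\tau x^{\tp}(L_{3}+L_{4})x=\sum_{i}\left[(x_{i}-f(\hat{u}_{i}))^{2}+(x_{i}-f(\hat{u}'_{i}))^{2}\right],
\]
where $i$ ranges over the working agents. The Laplacian of the grid has spectral gap $2-2\cos(\pi/m)\geq m^{-2}$. Hence
\[
\|f-\bar{f}1_{s}\|^{2}\leq m^{2}\sum_{i}\left(f(\hat{u}_{i})-f(\hat{u}'_{i})\right)^{2}\leq2m^{2}E,
\]
and
\[
\|x\|^{2}\leq\|x-\bar{f}1_{n}\|^{2}\leq2E+(2Q+1)\|f-\bar{f}1_{s}\|^{2}\leq d^{O(d)}E.
\]
Modes $3$ and $4$ are disjoint unions of stars with at most $Q$ leaves each. The nonzero eigenvalues of $\tau L_{3}$ and $\tau L_{4}$ thus lie in $[1,Q+1]$, and
\[
q_{3}(x)+q_{4}(x)\geq\frac{1-e^{-2}}{Q+1}E.
\]
This proves $\lambda\geq d^{-O(d)}$.

Finally, extend $\hat{u}$ and $\hat{u}'$ by giving each anchor its label as its value. Subtract their common mean to obtain $y,y'\in\mathcal{X}$. Then $L_{3}y=L_{4}y'=0$, and the anchors alone give $\|y\|^{2}=\|y'\|^{2}\geq(s^{3}-s)/12$. Since $V$ is doubly stochastic, (\ref{eq:sim}) is unaffected by the shift. Thus $G=\diag\{V,I\}$ satisfies $(y')^{\tp}Gy\geq\|y\|^{2}-3\mu^{2}C$. For large $d$, Lemma \ref{lem:close} applies with $\eta\leq d^{O(d)}/n$.
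\end{IEEEproof}

\begin{rem}
In both theorems $T\geq4\tau$, so Theorem \ref{thm:gen} shows that $\gamma T=n^{-1+o(1)}$. By Remark \ref{rem:cyc}, the same four modes give $\gamma T\geq\lambda/8$ when each is run once per period. The proof of Theorem \ref{thm:four} also shows that two conventional undirected modes can nearly reverse a state while losing only a fraction $n^{-1+o(1)}$ of its energy. So the factor $n$ in Lemma \ref{lem:disp} is optimal up to $n^{o(1)}$ even for two such modes.
\end{rem}

\section{Conclusions and Remarks}\label{sec5}

We have examined how far the exponential convergence theorem for switching signed networks can be made quantitative in terms of the strength $\lambda$ of the modes. Up to three undirected modes guarantee a decay exponent of order $\lambda$ per window. Weight-balanced modes always guarantee order $\lambda/n$. Four undirected modes can bring the exponent within a factor $n^{o(1)}$ of this bound, both for stability and for consensus.

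Three questions remain. We do not know whether the factor $e^{O(\omega(n))}$ can be removed for a bounded number of undirected modes, or whether $\lambda$ can be kept constant in Theorem \ref{thm:conv}. Moreover, Lemma \ref{lem:sim} uses weights and durations of widely different sizes. The worst rate for four undirected modes whose weights have bounded ratios is not determined here.

\appendices

\section{Proof of Lemma \ref{lem:base}}

\begin{IEEEproof}
{\it The graph.} Let $\rho=3d+5$. Take a complete binary tree with leaves $0,\ldots,m-1$ from left to right. We call its vertices, including the leaves, {\it nodes}. Attach $2\rho$ new vertices, called {\it pendants}, to each leaf. For a node, let $\ell$ be the smallest leaf in its subtree. For a pendant, let $\ell$ be its leaf. The block $B$ consists of two copies $\mathcal{T}_{1}$ and $\mathcal{T}_{2}$ of this structure. Join each vertex $p$ of either one to the leaf $\ell(p)$ of the other.

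The graph $H$ consists of two copies of $B$ and two more edges. One joins the two roots of type $\mathcal{T}_{1}$, and the other joins the two roots of type $\mathcal{T}_{2}$. This graph is connected. The width of $B$ and the maximum degree of $H$ are $O(d)$.

{\it Reduction.} Let the copies of $B$ be in consecutive positions. After a shift, all values lie in $\{0,\ldots,2m-1\}$, and corresponding vertices of the two copies have values summing to $2m-1$. We must exchange the values of all corresponding pairs.

We show that $O(d^{3}m^{2})$ swaps exchange the pairs of type $\mathcal{T}_{2}$ and restore all values of type $\mathcal{T}_{1}$. This suffices. Indeed, start from the desired final configuration and apply the same statement with the two types reversed. We reach the same intermediate configuration, and swaps can be run backwards.

From now on, nodes and pendants are those of type $\mathcal{T}_{1}$, and the vertices of type $\mathcal{T}_{2}$ are called {\it cargo}. Rename the $2m$ leaves by their initial values $0,\ldots,2m-1$. They belong to a lower tree and an upper tree, whose roots are adjacent. A cargo vertex of initial value $c$ is adjacent to leaf $c$. Let $P_{c}$ be the path from leaf $c$ to its root, which has $d+1$ nodes. For a node $\nu$, let $J_{\nu}$ be the interval of leaves in its subtree. A tree is {\it set to $j$} if each of its nodes $\nu$ holds the point of $J_{\nu}$ nearest to $j$. Initially, each tree is set to one of its two extreme leaves.

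{\it A plan for the nodes and the cargo.} We first prescribe the values of these vertices, ignoring the pendants. Change the setting of the lower tree, one unit at a time, to $m-1$. Then change that of the upper tree in the same way to $m$. Both trees are now set to $j=m$.

We continue with a common pointer $j\in\{0,\ldots,2m-1\}$, which moves one unit at a time, and a set $W$ of {\it carried} vertices. Carried vertices hold the value $j$. Every other node $\nu$ holds the point of $J_{\nu}$ nearest to $j$, and every other cargo vertex keeps its current value. For each pair of corresponding cargo vertices $p$ and $p'$, with values $c$ and $c'=2m-1-c$, do the following.
\begin{enumerate}
\item With $W=\emptyset$, move $j$ to $c$.
\item With $W=P_{c}\cup\{p\}$, move $j$ to $c'$.
\item With $W=P_{c}\cup P_{c'}\cup\{p'\}$, move $j$ to $c$.
\item With $W=P_{c'}$, move $j$ to $c'$. Then set $W=\emptyset$.
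\end{enumerate}
No value changes at the moments when $W$ is altered, and these four stages exchange the values of $p$ and $p'$. After the last pair, return $j$ to $m$ and undo the initial changes of setting. There are $O(dm)$ pairs, so the plan has $O(dm^{2})$ unit steps.

{\it The pendants.} For $1\leq v<2m$, let $Z_{v}$ consist of $\rho$ pendants of leaf $v-1$ and $\rho$ pendants of leaf $v$. Choose these sets to be disjoint. At any point of the plan, let $\Delta_{v}$ be the number of nodes and cargo vertices with value at least $v$, minus the initial number.

A node can be on a different side of $v-1/2$ than initially only if it is carried or if $J_{\nu}$ contains both $v-1$ and $v$. There are at most $3(d+1)$ such nodes. Completed cargo pairs contribute nothing to $\Delta_{v}$, and the current pair contributes at most $2$ in absolute value. Hence $|\Delta_{v}|\leq\rho$.

Order $Z_{v}$ with the pendants of leaf $v$ first. Prescribe the value $v$ for its first $\rho-\Delta_{v}$ members and the value $v-1$ for the rest. Pendants outside the sets $Z_{v}$ keep their values. At both ends of the plan all $\Delta_{v}$ vanish, so all pendants have their initial values.

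{\it Realization by swaps.} Consider a unit step in which a setting or the pointer moves between $v-1$ and $v$. It changes no $\Delta_{v'}$ with $v'\neq v$, and it changes values only in
\[
U=W\cup P_{v-1}\cup P_{v}\cup Z_{v}.
\]
This set has $O(d)$ vertices. It is connected in $H$, because each of its paths ends at one of two adjacent roots, and each of its other vertices is adjacent to a leaf on one of these paths. Before and after the step, all values in $U$ belong to $\{v-1,v\}$. By the rule for $Z_{v}$, the number of vertices of $U$ holding $v$ is unchanged.

The step can therefore be carried out by at most $|U|^{2}$ swaps along edges inside $U$. To do so, take a spanning tree of $U$, bring the required value to one of its end vertices, delete that vertex, and repeat. Swaps of equal values are omitted, so every swap involves consecutive integers. The whole plan takes $O(d^{3}m^{2})$ swaps, as required.
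\end{IEEEproof}

\end{document}
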